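\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exa}[theorem]{Example}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\M{\mathcal{M}}
\newcommand\eps{\varepsilon}

\begin{document}
\title[Stationary Distributions from Random Policies]{A Tight Quadratic Bound on the Number of Random Policies That Determine the Stationary Distributions of All Two-Action Unichain MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider MDPs that offer two actions in each of $n$ states and are irreducible under every policy. We ask how many uniformly random policies are needed before their stationary distributions determine those of all policies, in all such MDPs at once. The answer has order $n^2$. With high probability $7n^2$ policies suffice. For $c(\eps)n^2$ policies there are, with high probability, $\lfloor n/5\rfloor$ MDPs, depending on the sample, whose stationary distributions coincide on the sample but are concentrated on different states for all but an $\eps$-fraction of the policies. In particular, Ortner's assertion that $n+1$ policies suffice needs a nondegeneracy hypothesis for almost every choice of these policies.
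\end{abstract}
\maketitle

\section{Introduction}

\begin{definition}
A \emph{Markov decision process} (MDP) \emph{with $n$ decision states} has a finite state set $S\supseteq[n]=\{1,\ldots,n\}$. The states in $[n]$ offer the actions $0$ and $1$, and all other states offer only action $0$. Taking action $a$ in $s$ leads to $s'$ with probability $p_a(s,s')$. A \emph{policy} is a word $\pi=\pi(1)\ldots\pi(n)\in\Pi:=\{0,1\}^n$, and we put $\pi(s)=0$ for $s\notin[n]$.
\end{definition}

As in \cite{note}, we call an MDP \emph{unichain} when all the matrices $(p_{\pi(s)}(s,s'))_{s,s'}$ are irreducible. The invariant vectors of $\pi$ are then the multiples of a strictly positive probability vector, its \emph{stationary distribution} $\mu_\pi$.

\begin{definition}
A set $F\subseteq\Pi$ is \emph{determining} if any two unichain MDPs on a common state set that have the same $\mu_\sigma$ for every $\sigma\in F$ also have the same $\mu_\pi$ for every $\pi\in\Pi$.
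\end{definition}

Ortner showed that for $n=2$ any three policies are determining \cite[Lemma~2.1]{comb}. Theorem~2.1 of \cite{note} asserts the same for any $n+1$ distinct policies which between them use both actions in each decision state. Its proof builds from the given distributions a vector that is invariant under the new policy, and normalizes it. This gives the stationary distribution whenever the vector is nonzero, but the vector may vanish (see Example~\ref{exa}).\footnote{Our comments concern the arXiv text \cite{note}. Ortner's later article \cite{orl} treats conditions for the linear dependence of $n+2$ stationary distributions. We have not been able to consult it.} One might hope to repair the assertion by excluding a few exceptional sets of policies, or by allowing a few more than $n+1$. We show that almost no set of $cn^2$ policies is determining, that the failure is nearly total, and that the order $n^2$ is exact. We know of no earlier superlinear lower bound for this problem.

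\section{Main Theorem and Proof}

From now on $\sigma_1,\ldots,\sigma_m$ are drawn independently and uniformly from $\Pi$. We refer to them as the \emph{sample}.

\begin{theorem}\label{thm:main}
\textup{(i)} Fix $0<\eps\le 1/2$, and let
\begin{equation}\label{eq:m}
m\le \frac{n^2}{2^{14}\ln(2/\eps)},\qquad R:=\lfloor n/5\rfloor .
\end{equation}
With probability $1-O_\eps(1/n)$ there is a set $U$ of at least $(1-\eps)2^n$ policies with the following property. For every $\eta>0$ there are unichain MDPs $\M_1,\ldots,\M_R$ on $S=[n]$ whose stationary distributions satisfy
\[
\mu^1_{\sigma_k}=\cdots=\mu^R_{\sigma_k}\quad(k\in[m]),
\qquad
\mu^r_\pi(r)\ge 1-\eta\quad(r\in[R],\ \pi\in U).
\]

\textup{(ii)} If $n$ is large enough and $m\ge 7n^2$, then the sample is determining with probability at least $1-e^{-n^2/400}$.
\end{theorem}

Part (i) also excludes approximate formulas.

\begin{corollary}\label{cor}
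Under the assumptions of \textup{(i)}, the following holds with probability $1-O_\eps(1/n)$. For every rule that computes distributions $(\nu_\pi)_{\pi\in\Pi}$ from the data $(\sigma_k,\mu_{\sigma_k})_{k\in[m]}$, there is a unichain MDP on $[n]$ for which the total variation distance between $\nu_\pi$ and $\mu_\pi$, averaged over $\pi\in\Pi$, is at least $1-2\eps$.
\end{corollary}

\begin{proof}
Take $\eta=\eps/2$ and let $n$ be so large that $1/R\le\eps/2$. The rule gives the same output for all $\M_r$. For $\pi\in U$ its error in $\M_r$ is at least $1-\eta-\nu_\pi(r)$. The average error over $r\in[R]$ and $\pi\in\Pi$ is therefore at least $(1-\eps)(1-\eta-1/R)\ge1-2\eps$.
\end{proof}

With probability tending to $1$, a sample of $n+1$ policies has no repetitions and uses both actions in each state. So by (i) the assertion of \cite{note} fails for almost all sets of $n+1$ policies. Here is a small instance.

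\begin{exa}\label{exa}
Let $S=[3]$, and let all transition probabilities of $\M$ be $\frac13$. Let $\M'$ differ from $\M$ only in the two rows
\[
p_1(1,\cdot)=(\tfrac12,\tfrac16,\tfrac13),\qquad p_1(2,\cdot)=(\tfrac16,\tfrac12,\tfrac13).
\]
The policies $000$, $001$, $110$, $111$ have doubly stochastic matrices in both MDPs, so their stationary distributions are uniform. The stationary distribution of $100$ is uniform in $\M$ and equals $(\frac25,\frac4{15},\frac13)$ in $\M'$. The vector constructed for $100$ in \cite{note} is a multiple of both, and hence zero.
\end{exa}

Two features of (i) cannot be removed. It concerns almost all sets of policies, since special small sets are determining, for instance a policy together with its $n$ neighbours in the cube $\Pi$. Also, the MDPs depend on the sample, since $O(n)$ random policies suffice for any one MDP fixed in advance. Both facts are checked after Lemma~\ref{lem:half}. We have not optimized the constants, and we claim no bound on the mixing times of the $\M_r$.

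We derive Theorem~\ref{thm:main} from two statements about single MDPs. For the second, define the \emph{occupation vector} $x_\pi$ on the state--action pairs by $x_\pi(s,a)=\mu_\pi(s)$ if $a=\pi(s)$, and $x_\pi(s,a)=0$ otherwise. It lies in the real vector space
\[
V:=\Big\{x \;\Big|\; \sum_a x(s',a)=\sum_{s,a}x(s,a)\,p_a(s,s')\mbox{ for all }s'\in S\Big\},
\]
familiar from the linear programming approach to MDPs (cf.\ \cite{put}, Chapter~8).

\begin{theorem}\label{thm:low}
Under the assumptions of Theorem~\ref{thm:main}\textup{(i)}, with probability $1-O_\eps(1/n)$ there is a set $U$ of at least $(1-\eps)2^n$ policies such that for every $\eta\in(0,1)$ some unichain MDP on $[n]$ has these properties:
\begin{itemize}
\item[(a)] $p_0(r,\cdot)=p_1(r,\cdot)$ for $r\in[R]$;
\item[(b)] $\mu_{\sigma_k}(1)=\cdots=\mu_{\sigma_k}(R)$ for $k\in[m]$;
\item[(c)] $\mu_\pi(1)\ge1-\eta$ for $\pi\in U$.
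\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:up}
Let $n$ be large enough and $m\ge7n^2$. With probability at least $1-e^{-n^2/400}$, the vectors $x_{\sigma_1},\ldots,x_{\sigma_m}$ span $V$ in every unichain MDP with $n$ decision states.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (i), obtain $\M_r$ from the MDP of Theorem~\ref{thm:low} by exchanging the names of the states $1$ and $r$. By (a), this exchanges the entries $1$ and $r$ of each $\mu_\pi$. Now apply (b) and (c).

For (ii), the data $(\sigma_k,\mu_{\sigma_k})$ give the vectors $x_{\sigma_k}$, and by Theorem~\ref{thm:up} these give $V$. By irreducibility, $x_\pi$ is the only element of $V$ that has sum $1$ and vanishes at all pairs $(i,1-\pi(i))$, $i\in[n]$. Thus $V$ gives every $\mu_\pi$.
\end{proof}

\subsection{The lower bound}

The MDP for Theorem~\ref{thm:low} stores a table of order $n^2$ bits in its transition probabilities. A typical policy reads a bounded number of entries, and all entries read by the sample are switched off. The table therefore separates the sample from most other policies, as in a Bloom filter \cite{bloom}. Irreducibility forces small errors into this mechanism, and a separate group of states cancels them exactly on the sample.

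Let $n$ be large in terms of $\eps$. Put $\lambda:=\lceil3\ln(2/\eps)\rceil$, so that $5\le\lambda\le4\ln(2/\eps)$, and $K:=\lfloor n/4\rfloor$. Choose a power of two $L$ and a number $T=\lambda4^t$, with $t$ a positive integer, such that
\[
n/16<L\le n/8,\qquad n/64<T\le n/16 .
\]
By \eqref{eq:m} we have $m\le n^2/(2^{12}\lambda)$, and so
\begin{equation}\label{eq:load}
m\lambda/L\le T/4,\qquad m/L\le n/1000 .
\end{equation}
Before the sample is drawn, we divide $[n]$ into five groups.
\begin{itemize}
\item The \emph{targets} are the states $1,\ldots,R$.
\item The \emph{address tree} is a complete binary tree of $2L-1$ states. Its leaves are numbered $1,\ldots,L$, and the two children of each inner state are labelled $0$ and $1$.
\item To define the \emph{gates}, take $\lambda2^t$ abstract complete binary trees of depth $t$ and place two states, one after the other, on each edge. This uses fewer than $4T$ states. Each of the $T$ leaves gives a \emph{path} of $2t$ gates, leading from that leaf to the root of its tree.
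\item There are $K$ \emph{balancers}, numbered $1,\ldots,K$.
\item The remaining states form the \emph{lead-in}. We order them and call the first one $o$.
\end{itemize}
The first four groups contain at most $n/5+3n/4$ states, so the lead-in is not empty.

For a policy $\pi$, let $\alpha(\pi)\in[L]$ be the leaf of the address tree reached from its root by following the actions of $\pi$. Call a path \emph{open} if $\pi$ plays $1$ at all its gates, and let $J(\pi)$ be the set of open paths. Let $y_l(\pi)$ be $+1$ or $-1$ according as $\pi$ plays $1$ or $0$ at balancer $l$. For uniform $\pi$, the objects $\alpha(\pi)$, $J(\pi)$ and $y(\pi)$ are independent, and $\alpha(\pi)$ and $y(\pi)$ are uniform. We set
\[
B_i:=\bigcup_{k:\,\alpha(\sigma_k)=i}J(\sigma_k),\qquad
U:=\{\pi\in\Pi \mid J(\pi)\not\subseteq B_{\alpha(\pi)}\}.
\]

\begin{lemma}\label{lem:filter}
With probability $1-O_\eps(1/n)$ we have $|U|\ge(1-\eps)2^n$.
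\end{lemma}

\begin{proof}
Let $\pi$ be uniform. For a fixed set $J$ of paths let $X_J:=|J\cap J(\pi)|$, so that $\E X_J=|J|4^{-t}=\lambda|J|/T$. A given path is joined after exactly $u$ edges by $2^{u-1}$ other paths of its tree. If it is open, each of these is open with conditional probability $4^{-u}$. Hence, when $J$ lies in one tree,
\[
\E X_J^2\le\Big(1+\sum_{u\ge1}2^{u-1}4^{-u}\Big)\E X_J=\tfrac32\,\E X_J ,
\]
and the Cauchy--Schwarz inequality gives $\Prob(X_J>0)\ge\frac23\E X_J$. Different trees are independent. It follows that, for arbitrary $J$,
\begin{equation}\label{eq:open}
\Prob(X_J=0)\le e^{-2\lambda|J|/(3T)},
\end{equation}
and also that $\E|J(\pi)|^2\le\lambda^2+\frac32\lambda$.

Call $i\in[L]$ \emph{heavy} if $|B_i|>T/2$. We have $|B_i|\le\sum_k\mathbf 1[\alpha(\sigma_k)=i]\,|J(\sigma_k)|$. By \eqref{eq:load}, this sum of independent terms has mean at most $T/4$ and variance at most $(\lambda+\frac32)T/4$. By Chebyshev's inequality, $i$ is heavy with probability $O_\eps(1/n)$. By Markov's inequality, at most $\eps L/2$ leaves are heavy, except with probability $O_\eps(1/n)$.

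Fix a sample for which this holds. If $i$ is not heavy, apply \eqref{eq:open} to the complement of $B_i$. It shows that at most a fraction $e^{-\lambda/3}\le\eps/2$ of the policies with $\alpha(\pi)=i$ lie outside $U$. The heavy leaves account for at most a further fraction $\eps/2$ of $\Pi$.
\end{proof}

The next lemma rests on a weak form of a theorem of F\"uredi \cite{fur} on random polytopes in the cube. We give a proof because we need a small failure probability.

\begin{lemma}\label{lem:balance}
With probability $1-e^{-\Omega(n)}$, the following holds for every leaf $i$ that occurs among the $\alpha(\sigma_k)$. The vectors $y(\sigma_k)$, for the indices $k$ with $\alpha(\sigma_k)=i$, are linearly independent and orthogonal to a common strictly positive vector of $\R^K$.
\end{lemma}

\begin{proof}
Let $b_0:=\lceil K/20\rceil\ge n/100$. By \eqref{eq:load}, the probability that some leaf occurs at least $b_0$ times is at most $L\,(em/(Lb_0))^{b_0}\le L\,(e/10)^{n/100}$. Now condition on all $\alpha(\sigma_k)$, and consider a leaf that occurs $b$ times, where $1\le b\le K/20$. Its vectors $y(\sigma_k)$ are the rows of a matrix whose columns $\xi_1,\ldots,\xi_K$ are independent and uniform in $\{\pm1\}^b$. Consider the cone
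\[
\{z\in\R^b\mid \langle z,\xi_l\rangle\ge0\mbox{ for all }l\}.
\]
If it is $\{0\}$, then the matrix has rank $b$, and by Stiemke's theorem of the alternative its kernel contains a strictly positive vector.

For each set $H$ of $b-1$ column indices, choose a vector $z_H\ne0$ that is orthogonal to these columns and depends on them only. If the cone is not $\{0\}$, it contains some $z_H$ or $-z_H$. Indeed, if the columns do not span $\R^b$, let $H$ contain a basis of their span. If they do, the cone is pointed, and each of its extreme rays is orthogonal to $b-1$ independent columns.

Given the columns in $H$, the variables $\langle z_H,\xi_l\rangle$ with $l\notin H$ are independent and symmetric. Each is zero with probability at most $\frac12$, hence nonnegative with probability at most $\frac34$, and the same holds for $-z_H$. So the cone differs from $\{0\}$ with probability at most
\[
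2\binom K{b-1}\Big(\frac34\Big)^{K-b+1}\le2\,(20e)^{K/20}\Big(\frac34\Big)^{19K/20}\le2e^{-0.07K}.
\]
A union bound over the leaves finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Fix a sample that satisfies the conclusions of Lemmas~\ref{lem:filter} and~\ref{lem:balance}. The MDP has parameters $\delta\in[0,\frac12]$ and $h\in(0,1)$, and a strictly positive $L\times K$ matrix $q$ with $\|q\|:=\max_i\sum_l|q_{il}|\le\frac12$. Its transitions are as follows, where any probability not assigned goes to $o$.
\begin{itemize}
\item Each state of the lead-in moves to the next one, and the last moves to the root of the address tree.
\item Under action $a$, an inner state of the address tree moves to its child $a$ with probability $1-\delta$ and to its other child with probability $\delta$.
\item Leaf $i$ moves to the first gate of path $j$ with probability $\delta/(2T)$ if $j\in B_i$, and with probability $1/(2T)$ otherwise. It moves to balancer $l$ with probability $q_{il}$.
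\item A gate moves on with probability $1$ under action $1$ and with probability $\delta$ under action $0$. Moving on means going to the next gate towards the root of its tree, or to target $1$ if there is none.
\item A balancer moves to target $1$ with probability $3/(4R)$ under action $1$ and $1/(4R)$ under action $0$. It moves to each other target with probability $2/(4R)$.
\item A target stays where it is with probability $1-h$.
\end{itemize}
Property (a) is clear. If $\delta>0$, then under every policy each state can be reached from $o$ and leads back to $o$, so the MDP is unichain.

An excursion from $o$ visits at most one target, where it spends an expected time $1/h$, and it visits each non-target at most once. Let $v_r(\pi)$ be the probability that it visits target $r$, and let $\theta(\pi)\le n$ be its expected time at non-targets. Stationary probabilities are proportional to expected times per excursion, so for $\delta>0$
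\begin{equation}\label{eq:mu}
\mu_\pi(r)=\frac{v_r(\pi)}{h\,\theta(\pi)+v_1(\pi)+\cdots+v_R(\pi)}\qquad(r\in[R]).
\end{equation}
Let $w_\delta(\pi,i)$ be the probability that the excursion visits leaf $i$, and $\varphi_\delta(\pi)$ the probability that it enters target $1$ from a gate. Both are polynomials in $\delta$ that do not involve $q$ or $h$. We have $v_2(\pi)=\cdots=v_R(\pi)$ and
\begin{gather}
v_1(\pi)-v_2(\pi)=\varphi_\delta(\pi)+\frac1{4R}\sum_{i,l}w_\delta(\pi,i)\,q_{il}\,y_l(\pi),\label{eq:diff}\\
v_1(\pi)\ge\varphi_\delta(\pi),\qquad v_2(\pi)+\cdots+v_R(\pi)\le\|q\|.\label{eq:size}
\end{gather}
By \eqref{eq:mu} and \eqref{eq:diff}, property (b) is a system of $m$ linear equations
\[
\Phi_\delta+A_\delta\,q=0,
\]
where $\Phi_\delta:=(\varphi_\delta(\sigma_k))_{k\in[m]}$ and the linear map $A_\delta:\R^{L\times K}\to\R^m$ depend continuously on $\delta$.

Consider first $\delta=0$. Then $\varphi_0(\pi)=|J(\pi)\setminus B_{\alpha(\pi)}|/(2T)$, so $\Phi_0=0$, while $\varphi_0\ge1/(2T)$ on $U$. Moreover, $w_0(\pi,i)=\mathbf 1[\alpha(\pi)=i]$, so $A_0$ splits into one block for each leaf. By Lemma~\ref{lem:balance}, $A_0$ is surjective and has a strictly positive kernel vector $q^0$. (For leaves that do not occur in the sample, any positive row will do.) We scale $q^0$ so that $\|q^0\|\le\eta/(16T)$.

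For small $\delta$ the matrix $A_\delta A_\delta^\top$ is still invertible, and
\[
q:=q^0-A_\delta^\top(A_\delta A_\delta^\top)^{-1}(\Phi_\delta+A_\delta\,q^0)
\]
solves the system and tends to $q^0$ as $\delta\to0$. Fix $\delta>0$ so small that $q$ is strictly positive, $\|q\|\le\eta/(8T)$, and $\varphi_\delta\ge1/(4T)$ on $U$. Put $h:=\eta/(8Tn)$. The resulting MDP is unichain and satisfies (b). For $\pi\in U$, \eqref{eq:mu} and \eqref{eq:size} give
\[
1-\mu_\pi(1)\le\frac{hn+\|q\|}{\varphi_\delta(\pi)}\le\eta,
\]
which is (c).
\end{proof}

\subsection{The upper bound}

We must show that no hyperplane of any space $V$ contains the whole sample. The sets of policies on such hyperplanes are described by determinants in $n^2$ variables, and counting their zero patterns (cf.\ \cite{heintz,rbg}) leads to the bound $O(n^2\log n)$. To remove the logarithm, we divide the policies on a hyperplane into two classes. The first is described by far fewer variables, and the second is a polynomially small part of $\Pi$. This resembles the separate treatment of sparse vectors in proofs of Koml\'os's theorem on random matrices \cite{kom}.

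Consider a unichain MDP. For $i\in[n]$ and $a\in\{0,1\}$, let $\ell_{i,a}\in V^*$ be the functional $x\mapsto x(i,a)$. The space $V$ is defined by $|S|$ equations in $|S|+n$ unknowns, and the sum of these equations is trivial, so $\dim V\ge n+1$. For each $\pi$, the common kernel of the $n$ functionals $\ell_{i,1-\pi(i)}$ is the line $\R x_\pi$. Therefore $\dim V=n+1$, and these $n$ functionals form a basis of the annihilator of $x_\pi$. Since $\ell_{1,\pi(1)}(x_\pi)>0$, the $2n$ functionals $\ell_{i,a}$ span $V^*$.

For $g\in V^*$ write $g(\pi):=g(x_\pi)$. Let $\Sigma\in V^*$ be the sum of all coordinates. As $g-g(\pi)\Sigma$ vanishes at $x_\pi$, there are unique numbers $c_i(\pi)$ with
\begin{equation}\label{eq:c}
g=g(\pi)\,\Sigma+\sum_{i=1}^nc_i(\pi)\,\ell_{i,1-\pi(i)} .
\end{equation}
Evaluation at $x_\sigma$ gives the usual policy improvement identity
\begin{equation}\label{eq:imp}
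g(\sigma)-g(\pi)=\sum_{i:\,\sigma(i)\ne\pi(i)}c_i(\pi)\,\mu_\sigma(i).
\end{equation}
Let $d_g(\pi)$ be the number of nonzero $c_i(\pi)$. By \eqref{eq:imp}, it is also the number of neighbours $\sigma$ of $\pi$ with $g(\sigma)\ne g(\pi)$. The elements of $Z_g:=\{\pi\mid g(\pi)=0\}$ are called the \emph{zeros} of $g$.

The next two lemmas carry over to occupation vectors two facts about the ordinary cube: Odlyzko's bound on the number of vertices in a subspace \cite{odl}, and, up to a constant, O'Neil's bound on the number of edges cut by a hyperplane \cite{oneil}.

\begin{lemma}\label{lem:half}
If $g\ne0$, then $|Z_g|\le2^{n-1}$.
\end{lemma}

\begin{proof}
We show by induction on $|F|$ that $|F|\le2^{r-1}$ whenever the occupation vectors of a nonempty set $F\subseteq\Pi$ span a space of dimension $r$. The case $|F|=1$ is clear. Otherwise, split $F$ according to the action in a state $i$ where its members do not all agree. The functional $\ell_{i,1-a}$ vanishes on the part with action $a$ and not on the other part. So each part spans dimension at most $r-1$, and the claim follows. For $F=Z_g$ we have $r\le n$.
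\end{proof}

We can now check the two facts mentioned after Example~\ref{exa}. In a fixed MDP, Lemma~\ref{lem:half} shows that each new random policy enlarges the span of the previous ones with probability at least $\frac12$, until $V$ is reached. So $3n$ policies suffice with probability tending to $1$. Also, a policy $\pi$ and its $n$ neighbours give a basis of $V$ in every unichain MDP, because each $\ell_{i,1-\pi(i)}$ is nonzero only at the $i$th neighbour.

\begin{lemma}\label{lem:cut}
For every $g\in V^*$ we have $\sum_{\pi\in Z_g}d_g(\pi)\le2^n\sqrt n$.
\end{lemma}

\begin{proof}
The vectors $x_\pi$ are distinct. So we can choose $g'\in V^*$ near $g$ that takes distinct values on $\Pi$ and satisfies $g'(\pi)<g'(\sigma)$ whenever $g(\pi)<g(\sigma)$. Direct each edge of the cube towards the larger value of $g'$, and let $I(\pi)\subseteq[n]$ be the set of directions of the edges leaving $\pi$.

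We use a standard count for unique sink orientations (cf.\ \cite{sw}). Fix $H\subseteq[n]$ and the actions outside $H$. By \eqref{eq:imp} applied to $g'$, one of the resulting $2^{|H|}$ policies satisfies $I(\pi)\cap H=\emptyset$ if and only if it maximizes $g'$ among them. So for uniform $\pi$ we have $\Prob(I(\pi)\cap H=\emptyset)=2^{-|H|}$ for all $H$. Hence the events $i\notin I(\pi)$ are independent, each of probability $\frac12$.

Let $\Lambda$ be one of the sets $\{g<0\}$ and $\{g\le0\}$. All edges between $\Lambda$ and its complement point out of $\Lambda$. Their number is thus the sum over $\Lambda$ of outdegree minus indegree, that is,
\[
\sum_{\pi\in\Lambda}\big(2|I(\pi)|-n\big)\le2^{n-1}\,\E\big|2|I(\pi)|-n\big|\le2^{n-1}\sqrt n .
\]
Each edge between a zero and a nonzero of $g$ is counted for one of the two choices of $\Lambda$.
\end{proof}

The following lemma is the dimension argument of Heintz \cite{heintz}, arranged as a sample compression scheme (cf.\ \cite{fw}). It uses B\'ezout's inequality \cite{heintz} in this form: if a polynomial $f$ does not vanish identically on an irreducible variety $Y\subseteq\mathbb C^\kappa$, then the irreducible components of $Y\cap\{f=0\}$ have dimension $\dim Y-1$, and their degrees sum to at most $\deg f\cdot\deg Y$.

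\begin{lemma}\label{lem:comp}
Let $(f_\pi)_{\pi\in\Pi}$ be polynomials in $\kappa$ variables of degree at most $\Delta$, where $\Delta\ge1$, and put $Z(z):=\{\pi\mid f_\pi(z)=0\}$. To each sequence of at most $\kappa$ policies one can attach a list of at most $\Delta^\kappa$ subsets of $\Pi$ so that the following holds. For every $z\in\mathbb C^\kappa$ and every sample, the list of some subsequence of the sample of length at most $\kappa$ contains a set $C$ with
\[
Z(z)\cap\{\sigma_1,\ldots,\sigma_m\}\subseteq C\subseteq Z(z).
\]
\end{lemma}

\begin{proof}
For sequences $\tau$ of policies we define collections $\mathcal Y(\tau)$ of irreducible varieties. The empty sequence gets $\{\mathbb C^\kappa\}$. The collection $\mathcal Y(\tau,\pi)$ consists of the components of $Y\cap\{f_\pi=0\}$, for all $Y\in\mathcal Y(\tau)$ on which $f_\pi$ does not vanish identically. If $\tau$ has length $j$, the members of $\mathcal Y(\tau)$ have dimension $\kappa-j$ and total degree at most $\Delta^j$. The list of $\tau$ consists of the sets
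\[
C(Y):=\{\pi\mid f_\pi\mbox{ vanishes identically on }Y\},\qquad Y\in\mathcal Y(\tau).
\]
Given $z$, start with the empty sequence and $Y=\mathbb C^\kappa$, and go through the sample in order. Whenever $\sigma_k\in Z(z)\setminus C(Y)$, append $\sigma_k$ to the sequence and replace $Y$ by a component of $Y\cap\{f_{\sigma_k}=0\}$ that contains $z$. This happens at most $\kappa$ times, and $C(Y)$ only grows. The final set $C(Y)$ is as required.
\end{proof}

Given some families of polynomials, a \emph{candidate} is specified by one of the families, a set $H\subseteq[m]$ of at most $\kappa$ indices, and a position in the list of $(\sigma_k)_{k\in H}$. We identify it with the set $C$ in this position, padding short lists with empty sets. Note that $C$ is independent of the $\sigma_k$ with $k\notin H$.

\begin{proof}[Proof of Theorem \ref{thm:up}]
We may assume that $m=7n^2$. A \emph{pair} $(\M,g)$ consists of a unichain MDP with $n$ decision states and a nonzero $g\in V^*$. We have to show that, with the stated probability, there is no pair for which $Z_g$ contains the sample. Put $D:=\lfloor n^{0.99}\rfloor$. Call a zero $\pi$ of $g$ \emph{sparse} if $d_g(\pi)\le D$, and \emph{dense} otherwise. By Lemma~\ref{lem:cut},
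\begin{equation}\label{eq:dense}
g\mbox{ has at most }n^{-0.49}\,2^n\mbox{ dense zeros.}
\end{equation}

\emph{Step 1: zeros as vanishing determinants.}
For a subspace $W\subseteq\R^{[n]\times\{0,1\}}$, let $Z(W)$ be the set of those $\pi$ for which some nonzero $w\in W$ satisfies $w(i,\pi(i))=0$ for all $i$. Let the columns of a matrix $G$ be a basis of $W$, and let $G_\pi$ consist of the $n$ rows of $G$ indexed by the pairs $(i,\pi(i))$. Then $\pi\in Z(W)$ if and only if the columns of $G_\pi$ are dependent.

For a pair $(\M,g)$ define
\[
W_g:=\Big\{w\;\Big|\;\sum_{i,a}w(i,a)\,\ell_{i,a}\in\R g\Big\}.
\]
Since the $\ell_{i,a}$ span $V^*$, we have $\dim W_g=2n-(n+1)+1=n$. We claim that $Z(W_g)=Z_g$. If $\pi\in Z_g$, then by \eqref{eq:c} the vector with entries $c_i(\pi)$ at $(i,1-\pi(i))$ and zeros elsewhere is a nonzero element of $W_g$. So $\pi\in Z(W_g)$, with a witness that has $d_g(\pi)$ nonzero entries. Conversely, let $w$ witness $\pi\in Z(W_g)$. Then $\sum w(i,a)\ell_{i,a}$ is a multiple of $g$ that vanishes at $x_\pi$. It is nonzero because the $\ell_{i,1-\pi(i)}$ are independent, so $g(\pi)=0$.

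Let $W'_g$ be the span of the vectors in $W_g$ with at most $D$ nonzero entries. Then
\begin{equation}\label{eq:sparse}
\{\mbox{sparse zeros of }g\}\subseteq Z(W'_g)\subseteq Z_g .
\end{equation}

\emph{Step 2: sparse zeros.}
If $g$ has a sparse zero, then $W'_g$ has a basis matrix $G$ with $r$ columns, $1\le r\le n$, each supported on a set of $D$ rows. There are at most $n(2n)^{nD}$ choices of $r$ and these sets. For each choice, regard the $rD\le nD$ permitted entries as variables and put $f_\pi:=\det(G_\pi^\top G_\pi)$. These polynomials have degree at most $2n$. At a real matrix $G$, the polynomial $f_\pi$ vanishes exactly when the columns of $G_\pi$ are dependent. For all these families together, the number of candidates is at most
\[
n(2n)^{nD}\,(m+1)^{nD}\,(2n)^{nD}=e^{o(n^2)}.
\]
Call such a candidate \emph{bad} if $|C|\le2^{n-1}$ and $\sigma_k\in C$ for more than $3.6n^2$ indices $k\notin H$. Conditioning on $(\sigma_k)_{k\in H}$ and using Hoeffding's inequality, we see that a given candidate is bad with probability at most
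\[
\exp\big(-2(0.1n^2)^2/m\big)=e^{-n^2/350}.
\]
So, except with probability $e^{-n^2/350+o(n^2)}$, none is bad. In that case \eqref{eq:sparse} and Lemmas~\ref{lem:half} and~\ref{lem:comp} show that, for every pair $(\M,g)$ and large $n$,
\begin{equation}\label{eq:few}
\big|\{k\mid\sigma_k\mbox{ is a sparse zero of }g\}\big|\le3.6n^2+nD\le3.7n^2 .
\end{equation}

\emph{Step 3: dense zeros.}
Each $W_g$ has a $2n\times n$ basis matrix $G$ in which some $n$ rows form the identity matrix. For each of the at most $4^n$ choices of these rows, regard the other $n^2$ entries as variables and put $f_\pi:=\det G_\pi$. These polynomials have degree at most $n$, so the families give at most $4^n2^mn^{n^2}$ candidates.

Call a set $C\subseteq\Pi$ \emph{flat} if $C\subseteq Z_g$ for some pair $(\M,g)$. For each flat set, fix one such pair $(\M_C,g_C)$ before the sample is drawn. Call a candidate of this step \emph{bad} if $C$ is flat and $\sigma_k$ is a dense zero of $g_C$ for at least $2.3n^2$ indices $k\notin H$. By \eqref{eq:dense}, a given candidate is bad with probability at most $2^m(n^{-0.49})^{2.3n^2}$. Hence some candidate of this step is bad with probability at most
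\[
4^{n+m}\,n^{-0.127n^2}=e^{-\Omega(n^2\log n)}.
\]

For large $n$, then, with probability at least $1-e^{-n^2/400}$ neither step has a bad candidate. Suppose that this is so and that $Z_g$ contains the sample for some pair $(\M,g)$. By Step~1 and Lemma~\ref{lem:comp}, some candidate of Step~3 satisfies $\{\sigma_1,\ldots,\sigma_m\}\subseteq C\subseteq Z_g$. Thus $C$ is flat, and every $\sigma_k$ is a zero of $g_C$. Of the $7n^2$ indices $k$, at most $n^2$ lie in $H$, and by \eqref{eq:few} at most $3.7n^2$ give sparse zeros of $g_C$. At least $2.3n^2$ indices outside $H$ therefore give dense zeros. So the candidate is bad, a contradiction.
\end{proof}

\end{document}
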